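# An Exact Cut Criterion for Worst-Case Cascades in Lossless Fixed-Voltage Power Grids with Ideal Reclosing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinar, Meza, Donde, and Lesieutre proposed the network inhibition problem as an approximation to static vulnerability analysis of a power grid, and asked whether dynamics could be included without solving differential equations. We show that, with different line capacities, their combinatorial problem is exact for a dynamic model with cascading trips. The model consists of the damped swing equations on an arbitrary lossless network with fixed voltages. A line of susceptance $B_e$ trips when its angle reaches $\gamma_e\le\pi/2$, and it recloses whenever its ends are in phase. We prove that the grid resynchronizes from every initial state, for every choice of inertias, if and only if the injections satisfy the cut condition with capacities $B_e(1-\cos\gamma_e)/2\pi$. If the condition holds with a margin, every cascade stops after finitely many trips and all load is served. With local frequency-triggered curtailment, the worst-case long-run blackout size tends to the largest cut deficiency as the curtailment thresholds become small and sharp. Sufficiency extends, with reduced capacities, to imperfect reclosing, and to reactive power as long as voltages remain in a prescribed band.

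**Key words.** network inhibition, cascading failure, swing equations, minimum cut, synchronization, network vulnerability

**AMS subject classifications.** 90C35, 90C90, 34D06, 34A38

## 1. Introduction

A blackout often begins with the loss of a few lines and grows as the resulting power swings trip others. Vulnerability analysis looks for the small sets of lines that can start such an event. A direct search would have to simulate a switched nonlinear system for every set of lines and every disturbance that might accompany their loss.

Pinar, Meza, Donde, and Lesieutre [17] studied a static version of this problem for lossless networks with fixed voltages. They approximated it by network inhibition [16], in which one deletes few edges so that some cut cannot carry the required flow. Their model bounds the size of a blackout from below, so it can expose a vulnerability but cannot certify that none exists. They closed by asking for better bounds on the flow across a cut, for a combinatorial treatment of reactive power, and for a way to account for dynamics without integrating the equations.

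In this article we answer the question on dynamics exactly for an idealized protection scheme, and obtain partial answers to the other two. Each line trips at an angle limit and recloses when its two ends come back into phase. The relays know nothing about the network, the injections, or the outage.

The key observation is that such a line behaves like dry friction. A trip discards the energy $B_e(1-\cos\gamma_e)$ stored in the line, reclosing in phase costs nothing, and every further turn of slip forces another trip. The line therefore resists sustained slipping with an average force of at least

$$u_e=\frac{B_e(1-\cos\gamma_e)}{2\pi}.\tag{1.1}$$

We call $u_e$ the *rating* of the line. If no cut is loaded above its rating, the grid resynchronizes from every state. If some cut is, then for large inertia there is a trajectory that never resynchronizes. Both statements hold on every network, with no linearization. The same ratings determine the worst-case size of a blackout, so the dynamic vulnerability problem becomes an instance of network inhibition.

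Static versions of the problem have been studied extensively; see Bienstock and Verma [2]. Johnson and Dey [11] proved that the flow model is exact for linearized power flow when thermal limits are large enough. For the nonlinear equations, cut conditions are necessary but not sufficient [13], and the usual tests for solvability rely on the Laplacian or the cycle space of the given topology [8, 9, 15]. Energy methods [1, 4, 21] certify a region of attraction for a fixed postfault network. Schiffer, Efimov, and Ortega [19] gave sufficient conditions for almost global synchronization, also with fixed topology. Schäfer et al. [18] simulated swing equations with threshold tripping, while DeMarco [6] and Yang and Motter [22] built energy functions that include line status. Coletta et al. [5] showed that tripping and reclosing can create loop flows. We know of no earlier necessary and sufficient condition for recovery from cascades in the swing equations on general networks.

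Three ideas from elsewhere enter the proofs. Our energy inequality is an analogue of Melan's shakedown theorem in plasticity, where any safe equilibrium stress field bounds the total plastic work [12]. For agents with monotone saturating couplings, De Smet and Aeyels [7] and Bürger, Zelazo, and Allgöwer [3] described clustering by cut conditions and convex programs, and the program in section 5.1 is of that kind. Finally, the coexistence of locked and running states at large inertia is familiar from oscillator models [20].

Section 2 recalls what we need about flows. Section 3 gives the model and the two main theorems, which are proved in sections 4 and 5. Section 6 draws the consequences for vulnerability analysis and for steady states. Section 7 treats imperfect relays and reactive power, and section 8 concludes.

## 2. Graphs, flows, and cuts

Let $G=(V,E)$ be a graph, not necessarily connected, with arbitrarily oriented edges. Its incidence matrix $A$ is defined by $(A\theta)_e=\theta_i-\theta_j$ for $e=(i,j)$. Thus $A^Tf$ is the vector of net outflows of a flow $f$. For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one end in $U$. We write $x(U)$ for the sum of a vector $x$ over a set $U$. Inequalities between vectors are componentwise.

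Fix injections $P\in\mathbb R^V$ with $P(V)=0$. For capacities $c\ge0$, define the *deficiency*

$$\sigma_c=\max_{U\subseteq V}\,\bigl[P(U)-c(\partial U)\bigr]\ \ge 0.$$

The *cut condition for $c$* is the statement $\sigma_c=0$.

**Lemma 2.1.**

(a) *There are $f$ and $z$ with $P-z=A^Tf$, $|f|\le c$, and $\frac12\|z\|_1=\sigma_c$, such that each $z_i$ lies between $0$ and $P_i$.*

(b) *Whenever $P-z=A^Tf$ and $|f|\le c$, we have $\frac12\|z\|_1\ge\sigma_c$.*

*In particular, the cut condition for $c$ holds if and only if $P=A^Tf$ for some $|f|\le c$.*

*Proof.* Join a source to each vertex with $P_i>0$ and a sink to each vertex with $P_i<0$, by arcs of capacity $|P_i|$. The cut with $U$ on the source side has capacity $\frac12\|P\|_1-[P(U)-c(\partial U)]$. Part (a) is now the max-flow min-cut theorem. For (b), note that $z(V)=0$ and $z(U)\ge P(U)-c(\partial U)$. ∎

## 3. Problem formulation

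Throughout, $G$ is the network that remains after an outage. Lines lost in the outage never return. The other lines may trip and reclose.

### 3.1. Power system model

Bus $i$ has phase $\theta_i\in\mathbb R$, frequency deviation $\omega_i=\dot\theta_i$, inertia $M_i\ge0$, and damping $D_i>0$. We write $M$ and $D$ for the corresponding diagonal matrices. Zero inertia is allowed, as at the load buses of Bergen and Hill [1].

Line $e$ has susceptance $B_e>0$ and trip angle $\gamma_e\in(0,\pi/2]$. Its flow is $F_e=B_e\sin (A\theta)_e$ when it is closed and $F_e=0$ when it is open. The swing equations are

$$M\dot\omega=P-R(\omega)-A^TF.\tag{3.1}$$

Here $R_i(\omega_i)$ is the amount by which bus $i$ departs from its scheduled injection. In the basic model, $R(\omega)=D\omega$. Section 3.3 adds curtailment.

### 3.2. Tripping and reclosing

Relays see angles modulo $2\pi$. For bookkeeping, we attach an integer $k_e$ to each line and put $y_e=(A\theta)_e-2\pi k_e$. A state is *admissible* if $|y_e|<\gamma_e$ on closed lines and $0<|y_e|<2\pi$ on open lines. There are two kinds of *events*.

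- **Trip.** A closed line opens when $|y_e|$ reaches $\gamma_e$. The integer $k_e$ is unchanged.
- **Reclosure.** An open line closes when $y_e$ reaches $-2\pi$, $0$, or $2\pi$. The integer $k_e$ is updated so that $y_e=0$.

Any phases and breaker positions give an admissible state once the relays have acted. A *trajectory* is a solution that starts from an admissible state, with arbitrary initial frequencies at the buses that have inertia.

In both models, $R_i$ is Lipschitz, $R_i(0)=0$, and $R_i(w)-D_iw$ is nondecreasing. Between events, (3.1) is therefore a Lipschitz differential equation, after solving for $\omega_i$ where $M_i=0$. Since $|F_e|\le B_e$, the frequencies are bounded along every trajectory. A line must turn through $\gamma_e$ between a reclosure and its next trip, so events cannot accumulate. Hence trajectories are unique and exist for all $t\ge0$.

A *steady state* is a set of closed lines together with phases $\theta$ such that $A^TF=P$ and every closed line has angle in $[-\gamma_e,\gamma_e]$ modulo $2\pi$. Loop flows [5, 10] are thus permitted.

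A trajectory *resynchronizes* if $\int_0^\infty\|\omega\|^2dt<\infty$. When all inertias are positive, $\dot\omega$ is bounded and this implies $\omega\to0$. A trajectory *settles* if it has finitely many events, $\omega\to0$, and $\theta$ converges to a steady state.

### 3.3. Measuring the severity of a cascade

When the schedule cannot be met, generators that run fast reduce their output and loads that run slow are shed. Fix thresholds $0<\delta_1<\delta_2$. Let $h$ be $0$ on $(-\infty,\delta_1]$, $1$ on $[\delta_2,\infty)$, and linear in between. The model *with curtailment* has

$$R_i(w)=D_iw+Z_i(w),\qquad Z_i(w)=P_i\,h(w\operatorname{sign}P_i).\tag{3.2}$$

The average shortfall up to time $T$ is

$$\bar S(T)=\frac1{2T}\int_0^T\|R(\omega(t))\|_1\,dt .$$

The factor $\frac12$ appears because undelivered power is counted both at a generator and at a load. The *dynamic severity* $\Sigma$ is the supremum of $\limsup_{T\to\infty}\bar S(T)$ over all inertias and all trajectories. It is a worst-case measure, which assumes nothing about the transient that the fault has caused.

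### 3.4. Main results

Fix $G$, $B$, $\gamma$, $D$, and $P$, and let $u$ be given by (1.1).

**Theorem 3.1.** *In the basic model, every trajectory resynchronizes for every $M\ge0$ if and only if*

$$P(U)\le u(\partial U)\quad\text{for all }U\subseteq V.\tag{3.3}$$

*Moreover, the following hold.*

(a) *Suppose the cut condition holds for $(1-\varepsilon)u$, where $0<\varepsilon<1$. Then every trajectory settles, for every $M\ge0$. If the trajectory starts with zero kinetic energy and with all lines closed and carrying flows $F^0$, then the numbers $N_e$ of trips satisfy*

$$\sum_e u_eN_e\le\frac1{2\varepsilon}\min\Bigl\{\sum_e\frac{(f_e-F_e^0)^2}{B_e}:\ A^Tf=P,\ |f|\le(1-\varepsilon)u\Bigr\}.\tag{3.4}$$

(b) *Suppose (3.3) fails. Let $M=\mu M^0$, where $M^0$ is any positive diagonal matrix. For all sufficiently large $\mu$ there is a trajectory on which $\|\omega\|$ is bounded away from zero. If $G$ is connected, some line trips infinitely often on this trajectory.*

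The bound (3.4) depends on the amount of rerouting that the outage requires, and not otherwise on the size of the grid. In (b), a change of time scale shows that large inertia is equivalent to light damping.

**Theorem 3.2.** *In the model with curtailment,*

$$\sigma_u\ \le\ \Sigma\ \le\ \frac{\delta_2}{\delta_1}\,\sigma_u+\frac{\delta_1}{8}\operatorname{tr}D.\tag{3.5}$$

*In addition, every trajectory satisfies $\liminf_{T\to\infty}\bar S(T)\ge\sigma_c$, where $c_e=B_e\sin\gamma_e$.*

For $\gamma_e=\pi/2$ we have $c_e=B_e$, and $\sigma_c$ is the estimate of [17]. That estimate is thus a lower bound for every transient. The same formula with capacities $B_e/2\pi$ gives the worst case.

## 4. Reduction to a flow problem

This section shows that any flow within the ratings yields a Lyapunov function. The flow need not come from phase angles, and the relays never see it.

### 4.1. An energy inequality

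Fix $f$ with $|f|\le u$, and define

$$W_e=\begin{cases}B_e(1-\cos y_e)-f_ey_e,& e\text{ closed},\\ 2\pi|f_e|-f_ey_e,& e\text{ open}.\end{cases}\tag{4.1}$$

Since $B_e(1-\cos\gamma_e)=2\pi u_e$, these functions have the following properties.

- **(W1)** $|W_e|\le4\pi u_e$, and $W_e\ge0$ on open lines.
- **(W2)** Between events, $\dot W_e=(F_e-f_e)(A\omega)_e$.
- **(W3)** At a trip, $W_e$ decreases by exactly $2\pi(u_e-|f_e|)$.
- **(W4)** At a reclosure from the angle $y\in\{-2\pi,0,2\pi\}$, $W_e$ decreases by exactly $2\pi|f_e|-f_ey\ge0$.

Put $\mathcal E=\frac12\omega^TM\omega+\sum_eW_e$. By (W1), $\mathcal E$ is bounded below. Let $N_e(T)$ be the number of trips of line $e$ up to time $T$.

**Lemma 4.1.** *Let $|f|\le u$ and $z=P-A^Tf$. In both models, every trajectory satisfies*

$$\mathcal E(T)+2\pi\sum_e(u_e-|f_e|)N_e(T)+\int_0^T\omega^T\bigl(R(\omega)-z\bigr)\,dt\le\mathcal E(0).\tag{4.2}$$

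*Proof.* Between events, (3.1) and (W2) give

$$\dot{\mathcal E}=\omega^T\bigl(P-R(\omega)-A^TF\bigr)+(F-f)^TA\omega=-\omega^T\bigl(R(\omega)-z\bigr).$$

The kinetic energy is continuous at events, because $\omega_i$ can jump only if $M_i=0$. Integrate, and add the jumps given by (W3) and (W4). ∎

If (3.3) holds, Lemma 2.1 lets us take $z=0$. In the basic model, (4.2) then bounds $\int_0^\infty\omega^TD\omega\,dt$. This proves the "if" part of Theorem 3.1.

### 4.2. Termination and convergence

The next lemma describes the motion after the last event.

**Lemma 4.2.** *In the basic model, suppose that from some time on the set $H$ of closed lines and the integers $k_e$ are constant, $|y_e|\le\gamma_e$ on $H$, and $P^T\theta$ is bounded. Then $\omega\to0$ and $\theta$ converges to a steady state.*

*Proof.* The function

$$\tfrac12\omega^TM\omega+\sum_{e\in H}B_e(1-\cos y_e)-P^T\theta$$

is bounded and has derivative $-\omega^TD\omega$. Hence $\omega$ is square integrable. Since $\omega$ is bounded, so is $\dot F$. Equation (3.1) and its time derivative then show that $\dot\omega$ and $M\ddot\omega$ are bounded. Barbalat's lemma gives first $\omega\to0$ and then $M\dot\omega\to0$. Therefore $A^TF\to P$.

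Let $A_H$ be the incidence matrix of $(V,H)$, and let $y$ and $y'$ be limit points of the vector of angles on $H$. Then $y-y'$ lies in the range of $A_H$, and the flows at $y$ and $y'$ both have net outflow $P$. Consequently

$$\sum_{e\in H}B_e(\sin y_e-\sin y'_e)(y_e-y'_e)=0.$$

The sine is strictly increasing on $[-\pi/2,\pi/2]$, so $y=y'$. Thus phase differences converge within each component of $(V,H)$.

Because $A^TF\to P$, the injections sum to zero on each component. By (3.1), the sum of $M_i\omega_i+D_i\theta_i$ over a component is therefore constant. Hence $\theta$ itself converges, and its limit is a steady state. ∎

*Proof of Theorem 3.1(a).* Take any $f$ with $A^Tf=P$ and $|f|\le(1-\varepsilon)u$. By (4.2),

$$2\pi\varepsilon\sum_eu_eN_e(T)\le\mathcal E(0)-\mathcal E(T).\tag{4.3}$$

So there are finitely many trips, and hence finitely many reclosures. After the last event, $P^T\theta=f^T(y+2\pi k)$ is bounded, and Lemma 4.2 applies.

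For (3.4), put $a_e=\arcsin(f_e/B_e)$. The function $y\mapsto B_e(1-\cos y)-f_ey$ is convex on $[-\pi/2,\pi/2]$, and it attains its minimum $w_e\le0$ at $a_e$. With (W1), this gives $W_e\ge w_e$ at all times. If $y_e$ is the initial angle, convexity also gives

$$W_e(0)-w_e\le(F^0_e-f_e)(y_e-a_e).$$

The cosine is concave and nonnegative on this interval, and $|\sin a_e|\le1/2\pi$. Its mean between $a_e$ and $y_e$ is therefore at least $\frac12\cos a_e>\frac13$. Hence $|y_e-a_e|\le3|F_e^0-f_e|/B_e$, and

$$\mathcal E(0)-\mathcal E(T)\le3\sum_e(F_e^0-f_e)^2/B_e.$$

Substitute this in (4.3) and use $3<\pi$. ∎

### 4.3. The upper bound on severity

Take $f$ and $z$ from Lemma 2.1(a) with capacities $u$. We claim that, for every bus $i$ and every real $w$,

$$w\,\bigl(Z_i(w)-z_i\bigr)\ge\delta_1|Z_i(w)|-\delta_2|z_i|.\tag{4.4}$$

By symmetry we may assume $P_i\ge0$, so that $Z_i(w)$ and $z_i$ both lie in $[0,P_i]$.

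- If $Z_i(w)>z_i$, then $w>\delta_1$, and the left side is at least $\delta_1(Z_i(w)-z_i)$.
- If $Z_i(w)<z_i$, then $w<\delta_2$, and the left side is at least $\delta_2(Z_i(w)-z_i)$.
- If $Z_i(w)=z_i$, the left side is zero.

Since $\delta_1<\delta_2$, (4.4) follows in each case.

We also have $D_iw^2\ge\delta_1D_i|w|-D_i\delta_1^2/4$. Adding this to (4.4) and summing over the buses gives

$$\omega^T\bigl(R(\omega)-z\bigr)\ge\delta_1\|R(\omega)\|_1-2\delta_2\sigma_u-\tfrac14\delta_1^2\operatorname{tr}D .$$

By (4.2), the integral of the left side over $[0,T]$ is bounded above independently of $T$. Integrate, divide by $2\delta_1T$, and let $T\to\infty$. This proves the upper bound in (3.5).

## 5. Analysis of overloaded cuts

We now show that on no network can the ratings be exceeded safely. The argument applies to both models.

### 5.1. Decomposition into fast and slow regions

Consider the problem

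$$\min_{\omega\in\mathbb R^V}\ \sum_i\int_0^{\omega_i}R_i(w)\,dw-P^T\omega+\sum_eu_e\,|(A\omega)_e|.\tag{5.1}$$

The objective is strongly convex, so it has a unique minimizer $\omega^*$. Put $\Omega=A\omega^*$ and $X=\{e:\Omega_e\ne0\}$. Orient the lines of $X$ so that $\Omega_e>0$. The optimality conditions provide a flow $f$ with

$$P-R(\omega^*)=A^Tf,\qquad |f|\le u,\qquad f_e=u_e\ \text{ for } e\in X.\tag{5.2}$$

The level sets of $\omega^*$ divide the grid into regions. Each line between two regions carries exactly its rating from the faster region to the slower one. This is a dynamic counterpart of the division into generation-rich and load-rich regions in [17].

### 5.2. Persistence of the decomposition

**Lemma 5.1.** *Let $M=\mu M^0$, with $M^0$ positive diagonal. There are constants $c$ and $\mu_0$ with the following property. If $\mu\ge\mu_0$, then every trajectory that starts with all lines closed and $\omega(0)=\omega^*$ satisfies*

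$$\|\omega(t)-\omega^*\|_\infty\le c\,\mu^{-1/2}\quad\text{for all }t\ge0,$$

*and every line of $X$ trips infinitely often.*

Such trajectories exist, since we may take $\theta(0)=0$.

*Proof.* Put $\xi=\omega-\omega^*$ and $x=A\theta$. Choose $\rho\in(0,1]$ with $\rho\le\Omega_e/4$ for all $e\in X$. Let $T^*\le\infty$ be the first time at which $\|\xi\|_\infty=\rho$. We work on $[0,T^*)$. The positive constants $c_1,c_2,c_3$ below do not depend on $\mu$ or on the trajectory.

Define $W_e$ by (4.1), using the flow in (5.2). For $e\in X$ we have $\dot x_e\ge\Omega_e/2>0$. Such a line trips only at $y_e=\gamma_e$ and recloses only at $y_e=2\pi$. Since $f_e=u_e$, (W3) and (W4) show that $W_e$ is continuous in time. So is $\dot x_e$, because all inertias are positive.

Let $K=\frac12\xi^TM\xi$ and

$$\mathcal L=K+\sum_{e\in E}W_e-\sum_{e\in X}\frac{\Omega_eW_e}{\dot x_e}.$$

The first and last terms are continuous, so $\mathcal L$ has no upward jumps. By (W1), $|\mathcal L-K|\le c_3$.

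Between events, (3.1) and (5.2) give

$$\dot K=-\xi^T\bigl(R(\omega)-R(\omega^*)\bigr)-\sum_{e\in E}(F_e-f_e)(\dot x_e-\Omega_e).$$

By (W2), $\dot W_e=(F_e-f_e)\dot x_e$. For $e\in X$ it follows that

$$\frac d{dt}\,\frac{\Omega_eW_e}{\dot x_e}=\Omega_e(F_e-f_e)-\frac{\Omega_eW_e\ddot x_e}{\dot x_e^2}.$$

Since $\Omega_e=0$ outside $X$, all terms containing $F_e-f_e$ cancel, leaving

$$\dot{\mathcal L}=-\xi^T\bigl(R(\omega)-R(\omega^*)\bigr)+\sum_{e\in X}\frac{\Omega_eW_e\ddot x_e}{\dot x_e^2}.$$

The right side of (3.1) is bounded while $\|\xi\|_\infty\le1$. Hence $\ddot x_e=O(1/\mu)$, and the sum is at most $c_1/\mu$. Also,

$$\xi^T\bigl(R(\omega)-R(\omega^*)\bigr)\ge\xi^TD\xi\ge c_2K/\mu.$$

Therefore

$$\dot{\mathcal L}\le(c_1+c_2c_3-c_2\mathcal L)/\mu .$$

As $\mathcal L(0)\le c_3$, we obtain $\mathcal L\le c_3+c_1/c_2$, and so $K\le2c_3+c_1/c_2$, throughout $[0,T^*)$. Since $M=\mu M^0$, this gives $\|\xi\|_\infty\le c\mu^{-1/2}$.

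For large $\mu$ this bound is smaller than $\rho$, so $T^*=\infty$. Each line of $X$ then turns forever at rate at least $\Omega_e/2$, and it trips once per turn. ∎

### 5.3. Completion of the proofs

*Proof of Theorem 3.1(b), and of the "only if" part.* Suppose (3.3) fails. If $\omega^*$ were zero, (5.2) would give $P=A^Tf$ with $|f|\le u$, contrary to Lemma 2.1. So $\omega^*\ne0$, and Lemma 5.1 keeps $\omega$ away from zero for large $\mu$.

Summing (5.2) over the buses gives $\sum_iD_i\omega_i^*=0$, so $\omega^*$ is not constant. If $G$ is connected, then $X\neq\emptyset$, and the lines of $X$ trip infinitely often. ∎

*Proof of Theorem 3.2.* The upper bound was proved in section 4.3. By (5.2) and Lemma 2.1(b), $\frac12\|R(\omega^*)\|_1\ge\sigma_u$. Since $R$ is Lipschitz, the trajectories of Lemma 5.1 have $\bar S(T)\ge\sigma_u-O(\mu^{-1/2})$, uniformly in $T$. Letting $\mu\to\infty$ gives $\Sigma\ge\sigma_u$.

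For the last assertion, average (3.1) over $[0,T]$. Since $\omega$ is bounded, the averages satisfy $P-\bar R+O(1/T)=A^T\bar F$, with $|\bar F_e|\le B_e\sin\gamma_e$. Lemma 2.1(b) gives $\bar S(T)\ge\frac12\|\bar R\|_1\ge\sigma_c-O(1/T)$. ∎

## 6. Dynamic vulnerability as a combinatorial problem

### 6.1. Equivalence with network inhibition

Now let $G$ be the intact grid. For a set $C$ of lines, write $\sigma_u(C)$ and $\Sigma(C)$ for the deficiency and the dynamic severity of $G-C$. Given $S>0$, the *dynamic vulnerability problem* asks for a smallest $C$ with $\Sigma(C)\ge S$.

**Corollary 6.1.** *Fix the grid, $D$, $P$, and $S>0$. If $\delta_1$ and $\delta_2/\delta_1-1$ are small enough, then for every $C$ we have $\Sigma(C)\ge S$ if and only if $\sigma_u(C)\ge S$. The dynamic vulnerability problem is then solved exactly by*

$$\begin{aligned}\min\quad&\textstyle\sum_e d_e\\ \text{s.t.}\quad&P^T\chi-u^Tw\ge S,\\ &-(w+d)\le A\chi\le w+d,\\ &\chi\in\{0,1\}^V,\quad d\in\{0,1\}^E,\quad w\ge0.\end{aligned}\tag{6.1}$$

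*Proof.* If $\sigma_u(C)\ge S$, then $\Sigma(C)\ge S$ by (3.5). There are finitely many $C$ with $\sigma_u(C)<S$. For thresholds as stated, the upper bound in (3.5) is below $S$ for all of them.

In (6.1), let $d$ indicate $C$ and let $\chi$ indicate a set $U$. The least value of $u^Tw$ allowed by the last two lines is $u(\partial U\setminus C)$. So $d$ extends to a feasible point exactly when $\sigma_u(C)\ge S$. ∎

Program (6.1) is a compact form of the one in [17, section 6], with the ratings as capacities. For thresholds that are not small, (3.5) brackets the optimum between two instances of (6.1). In the basic model, Theorem 3.1 shows that the grid resynchronizes after every outage of at most $k$ lines, for all inertias and initial states, if and only if $\sigma_u(C)=0$ whenever $|C|\le k$.

### 6.2. Flow between two regions in steady state

The dynamic theorem also gives a static guarantee, provided that lines may be opened and loop flows are permitted.

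**Corollary 6.2.**

(a) *If (3.3) holds, a steady state exists.*

(b) *For every common trip angle $\gamma\in(0,\pi/2]$ and every $r>1$, there are a planar network and injections that satisfy the cut condition for $ru$ but admit no steady state. In the basic model on this network, every trajectory has infinitely many trips, whatever $M$ and $D$ are.*

*Proof.* For (a), Theorem 3.1(a) gives a steady state for the injections $(1-\varepsilon)P$. Let $\varepsilon\to0$ along a sequence on which the set of closed lines is constant and the phases converge modulo $2\pi$.

For (b), put $u_0=(1-\cos\gamma)/2\pi$. Choose $N\ge5$ with $\sin(2\pi/N)\le u_0$ and $N(r-1)u_0>2$. Take a path on buses $1,\dots,N$ whose lines have susceptance $b$, and join a hub to each of these buses by a spoke of susceptance $1$. Let $f$ send $ru_0$ from the hub along each spoke, and $b\sin(2\pi/N)$ from bus $j$ to bus $j+1$. Put $P=A^Tf$. Then $|f|\le ru$.

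Suppose that steady states exist for arbitrarily large $b$. By power balance on $\{1,\dots,j\}$, the flow on the $j$th path line is within $N(1+r)$ of $b\sin(2\pi/N)$. For large $b$ this line is therefore closed, and its angle tends to $2\pi/N$ modulo $2\pi$. Along a subsequence, the angle of the $j$th spoke thus tends to $\phi+2\pi j/N$ modulo $2\pi$, for some $\phi$.

Let $g$ be the $2\pi$-periodic function that equals the sine on $[0,\gamma]$ and vanishes on $(\gamma,2\pi)$. Whether open or closed, a spoke at angle $x$ carries at most $g(x)$. The function $g$ is upper semicontinuous, has mean $u_0$, and has variation at most $2$ per period. Power balance at the hub gives

$$Nru_0\le\sum_{j=1}^Ng(\phi+2\pi j/N)\le Nu_0+2,$$

a contradiction. Hence no steady state exists for large $b$.

A trajectory with finitely many trips would have $P^T\theta=f^T(y+2\pi k)$ bounded. Lemma 4.2 would then produce a steady state. ∎

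For $\gamma_e=\pi/2$, the cut condition with capacities $B_e$ is necessary for a steady state. The one with capacities $B_e/2\pi$ is sufficient, and $2\pi$ cannot be replaced by a smaller universal constant. Scaling a maximum flow shows that, after any outage, some steady state serves at least $1/2\pi$ of the load that the model of [17] predicts can be served.

### 6.3. Both relay actions are needed

No constant multiple of the susceptances can serve as a rating if either action is removed.

*Without reclosing.* Join buses $a$ and $b$ by $q$ internally disjoint paths with $1,2,4,\dots,2^{q-1}$ lines. Give every line $B_e=1$ and $\gamma_e=\pi/2$. Let $P_a=4=-P_b$, with all other injections zero, and start from $\theta=0$ with all lines closed. Then $k_e=0$ forever, and there are finitely many events.

If some path stays intact, Lemma 4.2 gives a limiting steady state. Let $\Delta=\theta_a-\theta_b$ in that state. Each line of an intact path of length $2^j$ has angle $\Delta/2^j$, of magnitude at most $\pi/2$. Summing a geometric series shows that the total transfer is at most $\pi<4$, a contradiction. So the load is cut off completely, although every cut separating $a$ from $b$ has susceptance at least $q$. With reclosing, every trajectory settles once $q\ge26$.

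*Without tripping.* Take the complete graph on $1,\dots,n$ with $B_{ij}=(i-j)^{-2}$. Fix $\eta>0$, and let $P$ be the net outflow when $\eta B_{ij}$ is sent from $i$ to $j$ for all $i>j$. Computing $\sum_i iP_i$ in two ways shows that a solution with all lines closed would satisfy

$$\sum_{i>j}\frac{\sin(\theta_i-\theta_j)}{i-j}=\eta\sum_{i>j}\frac1{i-j}\ge\eta\,n(\ln n-1).$$

Hilbert's inequality [14] states that $\bigl|\sum_{i\ne j}\zeta_i\bar\zeta_j/(i-j)\bigr|\le\pi\sum_i|\zeta_i|^2$ for complex $\zeta_i$. Applied to the unit phasors, it bounds the left side by $\pi n/2$. For large $n$ there is therefore no solution, even with unrestricted angles.

## 7. Extensions

We extend only the sufficient condition, and claim no converse in this section.

### 7.1. Imperfect reclosing

Fix $0\le\alpha_e<\gamma_e$ and an integer $\nu\ge1$. Allow an open line to reclose at any moment when its angle is within $\alpha_e$ of a multiple of $2\pi$, with $k_e$ updated so that $|y_e|\le\alpha_e$. Require only that it reclose no later than the moment when $|y_e|=2\pi\nu+\alpha_e$. The relay may thus close out of phase and miss some opportunities.

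**Proposition 7.1.** *In the basic model, suppose that for some $0<\varepsilon<1$ the cut condition holds for the capacities $(1-\varepsilon)B_e(\cos\alpha_e-\cos\gamma_e)/2\pi\nu$. Then every trajectory that obeys these rules settles.*

*Proof.* Events cannot accumulate, since a line turns through at least $\gamma_e-\alpha_e$ between a reclosure and its next trip. Take $f$ within the stated capacities with $A^Tf=P$. On open lines, redefine

$$W_e=B_e(1-\cos\alpha_e)+2\pi\nu|f_e|-f_ey_e.$$

Then $W_e$ is bounded and (W2) holds. A reclosure changes $k_e$ by at most $\nu$, so it does not increase $W_e$. A trip decreases $W_e$ by at least $\varepsilon B_e(\cos\alpha_e-\cos\gamma_e)$. As in (4.3), there are finitely many events, and Lemma 4.2 applies. ∎

### 7.2. Reactive power

Keep the relays of section 3.2 and $R(\omega)=D\omega$, and give bus $i$ a voltage magnitude $v_i$. A closed line $e=(i,j)$ now carries $F_e=B_ev_iv_j\sin y_e$. The reactive power drawn by the network at bus $i$ is

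$$Q_i=\sum_{e=\{i,j\}\text{ closed}}B_e(v_i^2-v_iv_j\cos y_e).$$

At regulated buses, $v_i$ is constant. At the others,

$$\tau_i\dot v_i=q_i(v_i)-Q_i,$$

where $\tau_i>0$ and the reactive supply $q_i$ is continuously differentiable.

Fix a band $0<v_-\le v_+$, and put

$$\beta_e=\tfrac12B_e(v_+-v_-)^2,\qquad u'_e=\frac{B_ev_-^2(1-\cos\gamma_e)-\beta_e}{2\pi}.$$

Assume $u'>0$. For the band $[0.9,1.1]$ and $\gamma_e=\pi/2$, we have $u'=0.79\,u$.

**Theorem 7.2.** *Suppose the cut condition holds for $(1-\varepsilon)u'$, where $0<\varepsilon<1$. Then every trajectory whose voltages stay in $[v_-,v_+]$ has finitely many events. On it, $\omega\to0$, $A^TF\to P$, and $q_i(v_i)-Q_i\to0$ at each unregulated bus.*

*Voltages that start in the band stay there if every unregulated bus satisfies*

$$q_i(v_+)<0,\qquad q_i(v_-)>v_-^2\sum_{e\ni i}B_e(1-\cos\gamma_e).\tag{7.1}$$

*Proof.* While the voltages are in the band, flows and frequencies are bounded, so events do not accumulate. Take $f$ with $A^Tf=P$ and $|f|\le(1-\varepsilon)u'$. For $e=(i,j)$, define

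$$W_e=\begin{cases}\frac12B_e(v_i-v_j)^2+B_ev_iv_j(1-\cos y_e)-f_ey_e,& e\text{ closed},\\ \beta_e+2\pi|f_e|-f_ey_e,& e\text{ open}.\end{cases}$$

A trip decreases $W_e$ by at least $2\pi(u'_e-|f_e|)\ge2\pi\varepsilon u'_e$. A reclosure takes $W_e$ from at least $\beta_e$ to at most $\beta_e$.

With sums over $i$ restricted to unregulated buses, let

$$\mathcal E=\tfrac12\omega^TM\omega+\sum_eW_e-\sum_i\int_{v_-}^{v_i}\frac{q_i(s)}s\,ds .$$

The derivative of $\sum_eW_e$ with respect to $v_i$ is $Q_i/v_i$. Between events, therefore,

$$\dot{\mathcal E}=-\omega^TD\omega-\sum_i\tau_i\dot v_i^2/v_i .$$

Since $\mathcal E$ is bounded below, there are finitely many events, and $\omega$ and $\dot v$ are square integrable. After the last event, $\dot\omega$, $M\ddot\omega$, and $\ddot v$ are bounded. Barbalat's lemma gives $\omega\to0$, $\dot v\to0$, and $M\dot\omega\to0$, which proves the stated limits.

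For the last claim, suppose all voltages are in the band. If $v_i=v_+$, then $Q_i\ge0$. If $v_i=v_-$, then $Q_i\le v_-^2\sum_{e\ni i}B_e(1-\cos\gamma_e)$. By (7.1), $\dot v_i$ points strictly into the band in both cases, for all breaker positions. ∎

Condition (7.1) demands strong reactive support. Without it, the theorem says that a cascade on a grid that passes the cut test can continue indefinitely only if some voltage leaves the band.

## 8. Conclusions and future work

For a lossless grid with fixed voltages and ideal tripping and reclosing, cuts decide whether recovery is guaranteed for all inertias and initial states. The correct capacity of a line is the energy lost in one trip divided by one full turn. With small and sharp curtailment thresholds, the same capacities give the worst-case blackout size. The integer program that Pinar et al. introduced as a static approximation then solves the dynamic vulnerability problem exactly.

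Several questions remain. Our converse uses large positive inertias and an adverse initial state, so a particular grid may survive a particular fault above its ratings. Real reclosers check the slip frequency and lock out after a few attempts. Proposition 7.1 and the bound (3.4) address these features only in part. Line resistance destroys the energy identity behind Lemma 4.1, and we do not know what should replace it. Finally, Theorem 7.2 does not predict voltage collapse. An exact criterion that covers it would complete the answer to the question of [17] on reactive power.

## References

[1] A. R. Bergen and D. J. Hill, *A structure preserving model for power system stability analysis*, IEEE Trans. Power Apparatus Syst., 100 (1981), pp. 25–35.

[2] D. Bienstock and A. Verma, *The N−k problem in power grids: New models, formulations, and numerical experiments*, SIAM J. Optim., 20 (2010), pp. 2352–2380.

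[3] M. Bürger, D. Zelazo, and F. Allgöwer, *Hierarchical clustering of dynamical networks using a saddle-point analysis*, IEEE Trans. Automat. Control, 58 (2013), pp. 113–124.

[4] M. Chertkov, *When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability*, arXiv:2609.27989, 2026.

[5] T. Coletta, R. Delabays, I. Adagideli, and P. Jacquod, *Topologically protected loop flows in high voltage AC power grids*, New J. Phys., 18 (2016), 103042.

[6] C. L. DeMarco, *A phase transition model for cascading network failure*, IEEE Control Syst. Mag., 21 (2001), pp. 40–51.

[7] F. De Smet and D. Aeyels, *Clustering in a network of non-identical and mutually interacting agents*, Proc. R. Soc. A, 465 (2009), pp. 745–768.

[8] F. Dörfler, M. Chertkov, and F. Bullo, *Synchronization in complex oscillator networks and smart grids*, Proc. Natl. Acad. Sci. USA, 110 (2013), pp. 2005–2010.

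[9] S. Jafarpour and F. Bullo, *Synchronization of Kuramoto oscillators via cutset projections*, IEEE Trans. Automat. Control, 64 (2019), pp. 2830–2844.

[10] S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo, *Flow and elastic networks on the n-torus: Geometry, analysis, and computation*, SIAM Rev., 64 (2022), pp. 59–104.

[11] E. S. Johnson and S. S. Dey, *A scalable lower bound for the worst-case relay attack problem on the transmission grid*, arXiv:2105.02801, 2021.

[12] W. T. Koiter, *General theorems for elastic-plastic solids*, in Progress in Solid Mechanics, Vol. 1, North-Holland, Amsterdam, 1960.

[13] D. Manik, M. Timme, and D. Witthaut, *Cycle flows and multistability in oscillatory networks*, Chaos, 27 (2017), 083123.

[14] H. L. Montgomery and R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. (2), 8 (1974), pp. 73–82.

[15] P. Neupane and B. Cui, *A cycle-based solvability condition for real power flow equations*, arXiv:2603.17376, 2026.

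[16] C. A. Phillips, *The network inhibition problem*, in Proceedings of the 25th ACM Symposium on Theory of Computing, 1993, pp. 776–785.

[17] A. Pinar, J. Meza, V. Donde, and B. Lesieutre, *Optimization strategies for the vulnerability analysis of the electric power grid*, SIAM J. Optim., 20 (2010), pp. 1786–1810.

[18] B. Schäfer, D. Witthaut, M. Timme, and V. Latora, *Dynamically induced cascading failures in power grids*, Nat. Commun., 9 (2018), 1975.

[19] J. Schiffer, D. Efimov, and R. Ortega, *Global synchronization analysis of droop-controlled microgrids: A multivariable cell structure approach*, Automatica, 109 (2019), 108550.

[20] H.-A. Tanaka, A. J. Lichtenberg, and S. Oishi, *First order phase transition resulting from finite inertia in coupled oscillator systems*, Phys. Rev. Lett., 78 (1997), pp. 2104–2107.

[21] T. L. Vu and K. Turitsyn, *A framework for robust assessment of power grid stability and resiliency*, arXiv:1504.04684, 2015.

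[22] Y. Yang and A. E. Motter, *Cascading failures as continuous phase-space transitions*, Phys. Rev. Lett., 119 (2017), 248302.
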